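# A Short Proof of the Strong Convexity of Tree Entropies

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Variational inference computes the marginals of a graphical model by minimizing a free energy. The curvature of this objective limits how far its minimizer can move when the model is perturbed. We measure curvature by the gap between a function and its tangent.

**Definition 1.** Let $\varphi$ be a function on a convex set $\mathcal S$. Its *Bregman divergence*, at a point $\mu$ where it is differentiable, is
$$D_\varphi(\nu,\mu)\triangleq\varphi(\nu)-\varphi(\mu)-\langle\nabla\varphi(\mu),\nu-\mu\rangle .$$
We call $\varphi$ *$\kappa$-strongly convex* on a subset of $\mathcal S$ if $D_\varphi(\nu,\mu)\ge\frac\kappa2\|\nu-\mu\|_2^2$ for all $\mu,\nu$ in that subset.

For a model with $N$ factors, Wainwright [14] showed that the negative entropy has modulus $\kappa=\Omega(1/N)$. London, Huang and Getoor [9] removed the dependence on $N$ for tree models whose degrees are at most $\Delta$ and whose contraction coefficients are below $1/\Delta$. They developed the consequences for learning in [10]. Their proof, the only one we know of, uses Legendre duality to pass from the entropy to a covariance matrix. It then bounds the node–node, node–edge and edge–edge covariances along paths, and sums them by distance.

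In this note, we verify Definition 1 directly. The Bregman divergence of a tree entropy has one nonnegative term per node. Comparing each node with its parent gives two triangle inequalities, and taking their 2-norms finishes the proof. No duality, covariance matrix or sum over paths is needed. The argument also gives more than the original statement: the modulus is independent of the number of labels, and the threshold $1/\Delta$ improves to $1/\sqrt{\Delta-1}$, which is optimal. The method is adapted from Marton's work on concentration of measure [11], and we discuss its antecedents in Section 3.

## 2 Background and Notation

Let $G=(\mathcal V,\mathcal E)$ be a finite graph whose nodes take labels in a set of size $k$. A point $\mu$ of the *local marginal polytope* $\tilde{\mathcal M}$ consists of a distribution $\mu_v$ for each node and a joint distribution $\mu_{uv}$ for each edge, where $\mu_{uv}$ has marginals $\mu_u$ and $\mu_v$. We call $\mu$ *positive* if all its entries are positive. Gradients are only taken at such points.

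When the graph is a tree $T$, the local polytope equals the *marginal polytope* $\mathcal M$, and the Markov network with marginals $\mu$ has entropy
$$H_T(\mu)=\sum_{e\in\mathcal E}H(\mu_e)-\sum_{v\in\mathcal V}(\deg(v)-1)H(\mu_v),\tag{1}$$
where $H(p)=-\sum_i p_i\log p_i$ [15]. A model with weights $\mathbf w$ assigns finite node and edge potentials $\theta(\mathbf x;\mathbf w)$ to each input $\mathbf x$. Following [9], we write $\mathcal M_{\mathbf w}\subseteq\mathcal M$ for the set of marginal vectors obtained as $\mathbf x$ varies. These vectors are positive, because the potentials are finite.

On the probability simplex, the Bregman divergence of $-H$ is the relative entropy, $\mathrm{KL}(q\,\|\,p)=\sum_i q_i\log(q_i/p_i)$. Given $\mu,\nu\in\tilde{\mathcal M}$ with $\mu$ positive, and an edge oriented from $u$ to $v$, define
$$P_{uv}(i,j)\triangleq\frac{\mu_{uv}(i,j)}{\mu_u(i)},\qquad \eta_{uv}(i,j)\triangleq\nu_u(i)\,P_{uv}(i,j).$$
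The *hybrid* distribution $\eta_{uv}$ draws the label of $u$ according to $\nu$, and then crosses the edge according to $\mu$. Note that $\nu_{uv}$ vanishes wherever $\eta_{uv}$ does. Combining logarithms gives the chain rule,
$$\mathrm{KL}(\nu_{uv}\,\|\,\mu_{uv})-\mathrm{KL}(\nu_u\,\|\,\mu_u)=\mathrm{KL}(\nu_{uv}\,\|\,\eta_{uv}).\tag{2}$$

## 3 Tree-Reweighting

The tree-reweighted entropy averages $H_T$ over spanning trees, so the main task is to analyze a single tree. The hypothesis limits the influence of a node on its neighbors.

**Definition 2.** The *contraction coefficient* of a positive $\mu\in\tilde{\mathcal M}$ is
$$\vartheta(\mu)\triangleq\max_{(u,v)}\ \max_{i,i'}\ \tfrac12\,\|P_{uv}(i,\cdot)-P_{uv}(i',\cdot)\|_1,$$
where $(u,v)$ ranges over ordered pairs of adjacent nodes. For a tree model, $\vartheta^\star_{\mathbf w}\triangleq\sup_{\mu\in\mathcal M_{\mathbf w}}\vartheta(\mu)$.

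This is the maximum contraction coefficient of [9], with total variation normalized to lie in $[0,1]$. Omitting the factor $\frac12$ would only make the hypothesis below more restrictive.

**Proposition 1.** *Let $T$ be a tree with degrees at most $\Delta$, where $\Delta\ge2$, and put $s=\sqrt{\Delta-1}$. Let $\mu\in\mathcal M$ be positive, with $\vartheta(\mu)\le\vartheta<1/s$. Then, for every $\nu\in\mathcal M$,*
$$D_{-H_T}(\nu,\mu)\ \ge\ \frac\kappa2\,\|\nu-\mu\|_2^2,\qquad\text{where}\quad\kappa=\frac{(1-\vartheta s)^2}{5s^2}.\tag{3}$$
*In particular, if $\vartheta^\star_{\mathbf w}\le1/\Delta$, then $-H_T$ is $\frac1{20(\Delta-1)}$-strongly convex on $\mathcal M_{\mathbf w}$.*

The proof is in Appendix A. The last assertion gives Proposition 1 of [9], with an explicit constant. (For a single edge, the hypothesis of [9] reads $\vartheta^\star_{\mathbf w}<1$, and Equation 3 applies with $\Delta=2$.)

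The domain $\mathcal M_{\mathbf w}$ is implicit in the statement of [9], and explicit in its Appendix A and Lemma 2. Some restriction is necessary, since $H_T$ does not depend on $\mathbf w$ and has no size-independent modulus on the whole polytope. Equation 3 restricts only the base point $\mu$, and does not require $\mathcal M_{\mathbf w}$ to be convex. Appendix B shows that the restriction cannot be dropped and that the threshold $1/s$ cannot be raised. It also recovers the spectral bound on the covariance matrix from Equation 3.

The ingredients of the proof have a long history. Marton [11] combined the chain rule, Pinsker's inequality and contraction to obtain transportation inequalities for Markov chains. Djellout et al. [4] gave quadratic versions of that argument, which Bitseki Penda et al. [2, Theorem 2.2] extended to binary trees. Those versions assume a quadratic transportation inequality for each kernel, which nondegenerate distributions on a finite set do not satisfy.

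Closest to our setting is Shriver [13], who proved concentration in Hamming distance for contracting tree models. The same square-root threshold, familiar from Kesten and Stigum [8], appears there. So do the norm bound for the parent map that we use [13, Proposition 10] and the Ising model as an extremal example. Shriver's inequality controls a sum of distances, with a constant that grows with the tree, whereas Equation 3 requires a sum of squares with a fixed constant. Finally, Globerson and Jaakkola [6] used the rooted form of $H_T$ for inference, and Neu and Gómez [12, Appendix A.1] applied Pinsker's inequality to the Bregman divergence of a conditional entropy. Our contribution is to run Marton's recursion on the marginals themselves, where it needs no coupling and yields strong convexity at once.

To treat a graph with cycles, we average as in [14]. Let $H^{\mathrm{TR}}=\sum_T\rho(T)H_T$, where $\rho$ is a distribution over spanning trees with degrees at most $\Delta$. Suppose that each edge $e$ appears with probability $\rho(e)\ge\rho^\star>0$. The Bregman divergence is linear in the function. Hence, for any positive $\mu\in\tilde{\mathcal M}$ with $\vartheta(\mu)\le\vartheta<1/s$, and any $\nu\in\tilde{\mathcal M}$, Equation 3 gives
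$$D_{-H^{\mathrm{TR}}}(\nu,\mu)\ \ge\ \frac\kappa2\Big(\sum_v\|\nu_v-\mu_v\|_2^2+\sum_e\rho(e)\|\nu_e-\mu_e\|_2^2\Big)\ \ge\ \frac{\rho^\star\kappa}2\,\|\nu-\mu\|_2^2 .$$

## 4 Counting Numbers

The second result of [9] concerns approximations of the form $H^{\mathbf c}(\mu)=\sum_vc_vH(\mu_v)+\sum_ec_eH(\mu_e)$ on an arbitrary graph. Heskes [7] proved that $-H^{\mathbf c}$ is convex when the coefficients can be written as
$$c_v=\alpha_v-\sum_{e\ni v}\alpha_{v,e},\qquad c_e=\alpha_e+\sum_{v\in e}\alpha_{v,e},\tag{4}$$
with every $\alpha$ nonnegative.

**Proposition 2** ([9]). *Suppose Equation 4 holds with all $\alpha_v,\alpha_e\ge\kappa>0$ and all $\alpha_{v,e}\ge0$. Then $D_{-H^{\mathbf c}}(\nu,\mu)\ge\frac\kappa2\|\nu-\mu\|_2^2$ for all $\mu,\nu\in\tilde{\mathcal M}$ with $\mu$ positive.*

For completeness, Appendix C gives the proof. It is the argument of [9], shortened by writing it in terms of relative entropy.

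## 5 Conclusion

We have shown that the strong convexity of a contracting tree model follows from a comparison between each node and its parent. A discrepancy at a node is passed to at most $\Delta-1$ children, and shrinks by a factor $\vartheta$ on the way. In the 2-norm, this multiplies it by at most $\vartheta\sqrt{\Delta-1}$. Working in that norm from the start accounts for both the shorter proof and the optimal threshold.

## A Proof of Proposition 1

We use two classical inequalities, due to Pinsker (see [1, 5]) and Dobrushin [3]. Their standard proofs are included to keep the argument self-contained.

**Fact 1.** *If $p,q$ are probability vectors, and $q$ vanishes wherever $p$ does, then $\mathrm{KL}(q\,\|\,p)\ge\frac12\|q-p\|_1^2$.*

**Proof** Restrict to the support of $p$, and put $z=q-p$. The function $f(t)=\mathrm{KL}(p+tz\,\|\,p)$ is continuous on $[0,1]$, with $f(0)=f'(0)=0$. For $t<1$, Cauchy–Schwarz gives $f''(t)=\sum_i z_i^2/(p_i+tz_i)\ge\|z\|_1^2$, since the denominators sum to one. Integrate twice. ∎

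**Fact 2.** *If the rows of a matrix $P$ are pairwise within $2\vartheta$ in the 1-norm, and the entries of a row vector $z$ sum to zero, then $\|zP\|_1\le\vartheta\|z\|_1$.*

**Proof** Splitting $z$ into positive and negative parts, write $z=\frac12\|z\|_1(p-q)$ for probability vectors $p,q$. The vector $(p-q)P=\sum_{i,i'}p_iq_{i'}\big(P(i,\cdot)-P(i',\cdot)\big)$ has 1-norm at most $2\vartheta$. ∎

**Proof** [Proposition 1] Root $T$ at a leaf $r$, so that each node has at most $s^2$ children. For $v\ne r$, the letter $u$ denotes the parent of $v$. Define vectors $a,d,g\in\mathbb R^{\mathcal V}$ by
$$a_v=\|\nu_{uv}-\eta_{uv}\|_1,\qquad d_v=\|\nu_v-\mu_v\|_1,\qquad g_v=\|\nu_{uv}-\mu_{uv}\|_1$$
for $v\ne r$, and by $a_r=d_r=\|\nu_r-\mu_r\|_1$ and $g_r=0$.

Equation 1 can be regrouped as $H_T(\mu)=H(\mu_r)+\sum_{v\ne r}\big(H(\mu_{uv})-H(\mu_u)\big)$. Taking Bregman divergences term by term, and applying Equation 2 and Fact 1, we get
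$$D_{-H_T}(\nu,\mu)=\mathrm{KL}(\nu_r\,\|\,\mu_r)+\sum_{v\ne r}\mathrm{KL}(\nu_{uv}\,\|\,\eta_{uv})\ \ge\ \tfrac12\|a\|_2^2.\tag{5}$$

The matrix $\eta_{uv}-\mu_{uv}$ has entries $(\nu_u(i)-\mu_u(i))P_{uv}(i,j)$, so its entrywise 1-norm is $d_u$. Summing it over $i$ gives $(\nu_u-\mu_u)P_{uv}$, whose 1-norm is at most $\vartheta d_u$ by Fact 2. Now apply the triangle inequality to $\nu_{uv}-\mu_{uv}=(\nu_{uv}-\eta_{uv})+(\eta_{uv}-\mu_{uv})$, before and after summing over $i$. This yields
$$g_v\le a_v+d_u,\qquad d_v\le a_v+\vartheta d_u .$$
At the root, both inequalities hold with $d_u$ replaced by zero. Each node is a parent at most $s^2$ times, so $\sum_{v\ne r}d_u^2\le s^2\|d\|_2^2$. Taking 2-norms over $v$ therefore gives
$$\|g\|_2\le\|a\|_2+s\|d\|_2,\qquad\|d\|_2\le\|a\|_2+\vartheta s\|d\|_2 .$$
Put $A=\|a\|_2/(1-\vartheta s)$. The second inequality says that $\|d\|_2\le A$, and the first then gives $\|g\|_2\le2sA$, since $s\ge1$. As the 2-norm of each block of $\nu-\mu$ is at most its 1-norm,
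$$\|\nu-\mu\|_2^2\ \le\ \|d\|_2^2+\|g\|_2^2\ \le\ 5s^2A^2\ =\ \|a\|_2^2/\kappa .$$
Together with Equation 5, this proves Equation 3. For the last assertion, take $\vartheta=1/\Delta$, so that $\vartheta s=s/(s^2+1)\le\frac12$. ∎

## B Remarks on Proposition 1

Neither of these remarks is used in the proof above.

**Optimality.** Let $T$ be the complete $b$-ary tree of depth $h$, where $b=\Delta-1$, and let the labels be $Y_v=\pm1$. Fix $0<\vartheta<1$, and let each child copy its parent with probability $(1+\vartheta)/2$. Let $\mu$ and $\nu$ be the marginals when the root has mean $0$ and $\frac12$, respectively. They arise from a single Ising model with two inputs, which set the field at the root.

In both cases, the kernel from a parent $u$ to a child $v$ has contraction $\vartheta$. If $Y_u$ has mean $m$, the reverse kernel has contraction
$$\frac{\operatorname{Cov}(Y_u,Y_v)}{\operatorname{Var}(Y_v)}=\frac{\vartheta(1-m^2)}{1-\vartheta^2m^2}\le\vartheta .$$
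Thus $\vartheta^\star_{\mathbf w}=\vartheta$. Since $\nu_{uv}=\eta_{uv}$ on every edge, Equation 5 gives $D_{-H_T}(\nu,\mu)=\mathrm{KL}(\nu_r\,\|\,\mu_r)\le\log2$. On the other hand, a node at depth $\ell$ has mean $\vartheta^\ell/2$ under $\nu$, and so contributes $\vartheta^{2\ell}/8$ to $\|\nu-\mu\|_2^2$. Any modulus valid for this pair must satisfy
$$\kappa\ \le\ \frac{16\log2}{\sum_{\ell=0}^h(b\vartheta^2)^\ell}.$$
If $\vartheta\ge1/\sqrt{\Delta-1}$, this bound tends to zero as $h$ grows. Letting $\vartheta\to1$ also shows, for every $b\ge1$, that the modulus over all positive points of $\mathcal M$ is at most $(16\log2)/|\mathcal V|$.

**The covariance bound.** Suppose that the marginals $\mu$ of the potentials $\theta$ satisfy the hypothesis of Proposition 1. The log-partition function is $\Phi(\theta)=\max_{\nu\in\mathcal M}\{\theta\cdot\nu+H_T(\nu)\}$, the maximum is attained at $\mu$, and $\nabla^2\Phi(\theta)$ is the covariance matrix of the node and edge indicators [15]. Because $\mu$ is positive, stationarity gives $\theta\cdot\nu+H_T(\nu)=\Phi(\theta)-D_{-H_T}(\nu,\mu)$. Hence, for every perturbation $\delta$,
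$$\Phi(\theta+\delta)-\Phi(\theta)-\delta\cdot\mu=\max_{\nu\in\mathcal M}\big\{\delta\cdot(\nu-\mu)-D_{-H_T}(\nu,\mu)\big\}\le\frac{\|\delta\|_2^2}{2\kappa}.$$
Letting $\delta\to0$ shows that the covariance matrix has spectral norm at most $1/\kappa$.

## C Proof of Proposition 2

By Equation 4 and the linearity of the Bregman divergence,
$$D_{-H^{\mathbf c}}(\nu,\mu)=\sum_v\alpha_v\mathrm{KL}(\nu_v\,\|\,\mu_v)+\sum_e\alpha_e\mathrm{KL}(\nu_e\,\|\,\mu_e)+\sum_e\sum_{v\in e}\alpha_{v,e}\big(\mathrm{KL}(\nu_e\,\|\,\mu_e)-\mathrm{KL}(\nu_v\,\|\,\mu_v)\big).$$
The double sum is nonnegative by Equation 2. By Fact 1, the first two sums total at least $\frac\kappa2\|\nu-\mu\|_2^2$. ∎
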